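\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem*{explemma}{Lemma~\ref{lem:exp}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\SAplus}{\ensuremath{\mathrm{SA}_+}}
\newcommand{\LSplus}{\ensuremath{\mathrm{LS}_+}}
\newcommand{\indic}[1]{1_{\{#1\}}}

\begin{document}

\title{A short proof of SDP lower bounds for refuting random CSPs}
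\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the satisfying assignments of a $k$-ary predicate $P$ carry a $(t-1)$-wise uniform distribution. Mori and Witmer proved that $\Omega(n^{\eps/(t-2)})$ rounds of the Sherali-Adams$_+$, Lov\'asz-Schrijver$_+$ and static Lov\'asz-Schrijver$_+$ hierarchies fail to refute a random instance of $\CSP(P)$ with $n$ variables and $m\le n^{t/2-\eps}$ constraints. Kothari, Mori, O'Donnell and Witmer later extended this to the sum of squares hierarchy.

We give a short, self-contained proof of the Mori--Witmer theorem, which also yields the sum of squares degree bound $\Omega(n^{2\eps/(t-2)}/\log n)$. The SDP solution is given by one formula. Its positive semidefiniteness comes from inclusion-exclusion for the potential $\#\text{variables}-(k-t/2)\cdot\#\text{constraints}$.
\end{abstract}

\section{Introduction}

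Let $P:[q]^k\to\{0,1\}$ be a nontrivial predicate. A random instance of $\CSP(P)$ with many more constraints than variables is very likely to be unsatisfiable, and the \emph{refutation} problem asks for a certificate of this. Most known certificates come from semidefinite programming (SDP). Allen, O'Donnell and Witmer \cite{AOW15} showed that an efficient SDP succeeds with $\widetilde O(n^{t/2})$ constraints if no $t$-wise uniform distribution is supported on $P^{-1}(1)$. The matching lower bound says that SDP hierarchies fail with $n^{t/2-\eps}$ constraints if some $(t-1)$-wise uniform distribution is supported there.

For XOR and SAT, such bounds go back to Grigoriev \cite{Gri01} and Schoenebeck \cite{Sch08}. For general predicates, Benabbas et al.\ \cite{BGMT12} and Tulsiani and Worah \cite{TW13} treated Sherali-Adams$_+$ (\SAplus) and Lov\'asz-Schrijver$_+$ (\LSplus) with $O(n)$ constraints, and O'Donnell and Witmer \cite{OW14} extended their methods to higher densities. Mori and Witmer \cite{MW16} reached $n^{t/2-\eps}$ constraints for both hierarchies on fully random instances. Building on Barak, Chan and Kothari \cite{BCK15}, Kothari, Mori, O'Donnell and Witmer \cite{KMOW17} did the same for the stronger sum of squares (SOS) hierarchy. Their construction of the SDP solution was simplified by Chan, Ng and Peng \cite{CNP24}, and their theorem was extended to CSPs without literals by Chan, d'Orsi and Xu \cite{CdX26}.

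\paragraph{Results}
We give a new proof of the following statement, which collects the four main theorems of \cite{MW16}. Throughout, $q$, $k$, $t\ge3$ and $\eps>0$ are constants.

\begin{theorem}[\cite{MW16}]\label{thm:main}
Suppose that $P:[q]^k\to\{0,1\}$ supports a $(t-1)$-wise uniform distribution and that $m\le n^{t/2-\eps}$. For some $r=\Omega(n^{\eps/(t-2)})$, a random instance $\calI$ of $\CSP(P)$ with $n$ variables and $m$ constraints has the following properties with high probability.
\begin{enumerate}
\item Its $r$-round static \LSplus{} and \SAplus{} relaxations are feasible, and so have value $1$.
\item If $q=2$, the same is true of its $r$-round \LSplus{} relaxation.
\item If $q=2$, it has no static \LSplus{} or \SAplus{} refutation of degree at most $r$, and no \LSplus{} refutation of rank at most $r$.
\end{enumerate}
\end{theorem}

Our argument treats all low-degree squares at once. It therefore proves the following SOS lower bound, and gives Theorem~\ref{thm:main} with the larger value $r=\Omega(n^{2\eps/(t-2)}/\log n)$.

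\begin{theorem}[\cite{KMOW17}]\label{thm:sos}
Under the same hypotheses, with high probability $\calI$ has a level-$d$ pseudoexpectation (Definition~\ref{def:pe}) for some $d=\Omega(n^{2\eps/(t-2)}/\log n)$.
\end{theorem}

Both theorems are known, and our contribution is the proof. It uses no result from the papers above.

\paragraph{Techniques}
The earlier proofs first build consistent local distributions from a closure operation, and then prove positive semidefiniteness by a second combinatorial argument. In \cite{MW16}, the second argument traces correlations to dense substructures and bounds the components of the correlation graph, and is then adapted to conditional distributions. In \cite{KMOW17}, it runs the Gram--Schmidt process on the monomials and shows that the process stays local.

We keep the plan of \cite{BCK15,KMOW17,CNP24}, which is to split a low-degree function into mutually orthogonal pieces, each living on an actual local distribution. The new step, to our knowledge, is the choice of the pieces and the proof that they are orthogonal. We give a subinstance the potential
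\[
\delta=\#\text{variables}-(k-t/2)\cdot\#\text{constraints},
\]
and take one piece for each subinstance that cannot be enlarged without raising $\delta$. Two such pieces are orthogonal because of one symmetric inequality, \eqref{eq:key} below. The count of variable occurrences behind that inequality also gives local consistency. We therefore need no closure algorithm, no uniqueness or monotonicity of closures, no separate Sherali-Adams lower bound, no conditioning, and no ordering of monomials.

Several ingredients are borrowed. Our functional is a form of the one in \cite{KMOW17}, which is related to pseudocalibration \cite{BHK+16}. The count in Claim~\ref{cl:count} is the usual one for boundary variables, and versions of it appear in \cite{MW16} and in the accounting of subgraphs in \cite{KMOW17}. The potential and its closed sets are modeled on Hrushovski's predimension and self-sufficient sets \cite{Hru93}. For an instance with no constraints, our pieces are those of the Efron--Stein decomposition \cite{ES81}.

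\section{Preliminaries}

\subsection{Constraint satisfaction problems}

Identify $[q]$ with $\Z_q$. A \emph{constraint} $C=(c,S)$ has a shift $c\in[q]^k$ and a scope $S\in[n]^k$. It is satisfied by $x\in[q]^n$ if $P_C(x):=P(x_S+c)$ equals $1$. An \emph{instance} is a list of $m$ constraints, and in a random instance they are independent and uniform. A scope may repeat a variable. Different entries of the list always count as different constraints.

A distribution $\mu$ on $[q]^k$ is \emph{$(t-1)$-wise uniform} if its marginal on any $t-1$ or fewer coordinates is uniform. We fix such a $\mu$ supported on $P^{-1}(1)$. We may assume $t\le k$, since otherwise $P$ is identically $1$.

For $X\subseteq[n]$, let $\calF(X)$ be the space of functions $[q]^n\to\R$ that depend only on $x_X$, and let $\calF_d=\sum_{|X|\le d}\calF(X)$. The symbol $\E$ with no subscript is the average over a uniform $x\in[q]^n$.

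\subsection{SDP hierarchies}

We use the formulations of \cite{MW16}. Polynomials are in the variables $x_i$ if $q=2$, and in the indicators $\indic{x_i=a}$ otherwise. Degree means multilinear degree. A nonzero multiple of $\indic{x_T=\alpha}$ thus has degree at least $|T|$.

\paragraph{Static \LSplus{} and \SAplus{}}
An $r$-round static \LSplus{} solution consists of a distribution $D_X$ on $[q]^X$ for each $X\subseteq[n]$ with $|X|\le r$, subject to three conditions.
\begin{enumerate}
\item For $Y\subseteq X$, the marginal of $D_X$ on $Y$ is $D_Y$. Taking expectations monomial by monomial then defines $\E_D$ on polynomials of degree at most $r$.
\item $\E_D[\indic{x_T=\alpha}(P_C-1)]=0$ for every constraint $C$, whenever this product has degree at most $r$.
\item For $|T|\le r-2$ and $\alpha\in[q]^T$, the quadratic form $\eta\mapsto\E_D[\indic{x_T=\alpha}\,\eta^2]$ on affine polynomials $\eta$ is positive semidefinite (PSD).
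\end{enumerate}
An \SAplus{} solution needs the third condition only for $T=\emptyset$.

\paragraph{\LSplus{}}
Let $q=2$. The linear system $L_\calI$ contains the inequalities $0\le x_i\le1$. For each constraint $(c,S)$ and each $z\in P^{-1}(0)$, it also contains the clause inequality saying that $x_S+c$ differs from $z$ in at least one coordinate. Homogenizing $L_\calI$ with a coordinate $x_0$ gives a cone $K_\calI\subseteq\R^{n+1}$. For a cone $K$, let $N_+(K)$ be the set of $y$ for which there is a symmetric PSD matrix $Y$, with columns $Y_0,\dots,Y_n$, such that $Y_0=\operatorname{diag}(Y)=y$ and $Y_i,\,Y_0-Y_i\in K$ for all $i\in[n]$ \cite{LS91}. The $r$-round relaxation is feasible if $N_+^r(K_\calI)$ has a point with $y_0=1$.

\paragraph{Sum of squares}
All of our solutions will be read off from the following object.

\begin{definition}\label{def:pe}
A level-$d$ pseudoexpectation for $\calI$ is a linear functional $\pE$ on the functions $[q]^n\to\R$ such that
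\begin{enumerate}
\item[(a)] $\pE[1]=1$;
\item[(b)] $\pE[f\cdot(P_C-1)]=0$ for all $f\in\calF_{d-k}$ and all constraints $C$ of $\calI$;
\item[(c)] $\pE[f^2]\ge0$ for all $f\in\calF_d$.
\end{enumerate}
\end{definition}

\subsection{The corresponding proof systems}

Let $q=2$. A degree-$r$ static \LSplus{} refutation \cite{GHP02} writes $-1$, modulo the relations $x_i^2=x_i$, as a nonnegative combination of terms $\indic{x_T=\alpha}\cdot b$ of degree at most $r$. Each $b$ is an axiom or the square of an affine polynomial. The axioms may be the polynomials $\pm(P_C-1)$ or the inequalities of $L_\calI$. An \SAplus{} refutation is a special case.

An \LSplus{} refutation derives $-1\ge0$ from $L_\calI$, the relations $x_i^2=x_i$, and squares of affine polynomials. It may take nonnegative combinations, and it may multiply a linear inequality by $x_i$ or $1-x_i$. Its rank is the largest number of multiplications along a path of the derivation.

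\subsection{Expansion}\label{sec:expansion}

Let $\Gamma(H)$ be the set of variables occurring in a set $H$ of constraints. An instance is \emph{$(\sigma,\gamma)$-expanding} if $|\Gamma(H)|\ge\gamma|H|$ whenever $|H|\le\sigma$. Randomness enters only through the following standard union bound (compare \cite{BGMT12,OW14,KMOW17}), which we prove in Appendix~\ref{sec:exp-proof}.

\begin{lemma}\label{lem:exp}
For some $\sigma=\Omega(n^{2\eps/(t-2)})$, a random instance with $m\le n^{t/2-\eps}$ is $(\sigma,\,k-t/2+1/\ln n)$-expanding with high probability.
\end{lemma}

\subsection{Constructing the pseudoexpectation}

For a constraint $C=(c,S)$ and a set $H$ of constraints, put
\[
\nu_C(x)=q^k\mu(x_S+c),\qquad h_C=\nu_C-1,\qquad \nu_H=\prod_{C\in H}\nu_C,\qquad h_H=\prod_{C\in H}h_C .
\]
The function $\nu_H=\sum_{G\subseteq H}h_G$ is nonnegative and vanishes on assignments that violate a constraint of $H$. When $H$ is an entire unsatisfiable instance, this sum is therefore identically zero. We truncate it at a size $s$ and define
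\begin{equation}\label{eq:pe}
\pE[f]=\sum_{H\subseteq\calI,\ |H|\le s}\E[f\,h_H].
\end{equation}

\section{Overview of the proof}

We prove the following deterministic statement.

\begin{theorem}\label{thm:det}
Let $s\ge1$ and $\zeta>0$, and suppose that $\calI$ is $(2s,\,k-t/2+\zeta)$-expanding. Then \eqref{eq:pe} is a level-$d$ pseudoexpectation for $d=\zeta s/2$.
\end{theorem}

Theorem~\ref{thm:sos} follows from this and Lemma~\ref{lem:exp}, with $s=\sigma/2$ and $\zeta=1/\ln n$. We keep the hypotheses and notation of Theorem~\ref{thm:det} through Section~\ref{sec:orth}.

Section~\ref{sec:potential} uses the potential to discard most terms of \eqref{eq:pe}. Section~\ref{sec:closed} deduces that $\pE$ is an actual expectation on every closed subinstance, which gives (a) and (b). Section~\ref{sec:orth} splits any $f\in\calF_d$ into orthogonal pieces on closed subinstances, which gives (c). Section~\ref{sec:ls} contains the routine translation into Theorem~\ref{thm:main}.

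\section{Contributing constraints do not raise the potential}\label{sec:potential}

\begin{definition}
A subinstance $A$ consists of a set $\calC(A)$ of constraints of $\calI$ and a set $V(A)$ of variables containing $\Gamma(\calC(A))$. It is small if $|\calC(A)|\le s$. Its potential is
\[
\delta(A)=|V(A)|-(k-t/2)\,|\calC(A)|.
\]
\end{definition}

A subinstance need not contain all the constraints on its variables. Inclusion, union and intersection are taken separately on variables and on constraints. Let $A+H$ be the result of adding the constraints $H$ and the variables $\Gamma(H)$ to $A$. We abbreviate $\calF(V(A))$ to $\calF(A)$ and $\nu_{\calC(A)}$ to $\nu_A$. Inclusion-exclusion and expansion give, respectively,
\begin{gather}
\delta(A\cup B)+\delta(A\cap B)=\delta(A)+\delta(B),\label{eq:modular}\\
\delta(A)\ge\zeta\,|\calC(A)|\quad\text{if }|\calC(A)|\le2s.\label{eq:size}
\end{gather}

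Say that a set $H$ of constraints \emph{attaches to} a subinstance $U$ if $H\cap\calC(U)=\emptyset$, the subinstance $U+H$ is small, and
\begin{equation}\label{eq:attach}
\delta(U+H)\le\delta(U)-\tfrac12\,|\Gamma(H)\cap V(U)|.
\end{equation}
The empty set attaches to every small $U$.

\begin{lemma}\label{lem:formula}
If $U$ is small, $\delta(U)\le2d$ and $f\in\calF(U)$, then
\[
\pE[f]=\sum_{H\text{ attaches to }U}\E[f\,\nu_U\,h_H].
\]
\end{lemma}

The proof rests on the next claim, which is our only use of $(t-1)$-wise uniformity.

\begin{claim}\label{cl:count}
If $g\in\calF(U)$, $H\cap\calC(U)=\emptyset$ and $\E[g\,h_H]\ne0$, then \eqref{eq:attach} holds.
\end{claim}

\begin{proof}
The scopes of $H$ have $k|H|$ positions in total. Call a variable \emph{private} if it lies outside $V(U)$ and fills exactly one of these positions. Suppose that some $C\in H$ has more than $k-t$ private variables. Averaging over them leaves at most $t-1$ arguments of $\mu$ fixed, so $\nu_C$ averages to $1$ and $h_C$ to $0$. No other factor of $g\,h_H$ involves these variables, so $\E[g\,h_H]=0$, a contradiction.

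The number $p$ of private variables is therefore at most $(k-t)|H|$. Let $a=|\Gamma(H)\cap V(U)|$ and $b=|\Gamma(H)\setminus V(U)|$. Counting positions gives $a+2b-p\le k|H|$, and hence $a+2b\le(2k-t)|H|$. Thus $\delta(U+H)-\delta(U)=b-(k-t/2)|H|\le-a/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:formula}]
By \eqref{eq:pe}, $\pE[f]$ is the sum of $\E[f\,h_G\,h_H]$ over the pairs with $G\subseteq\calC(U)$, $H\cap\calC(U)=\emptyset$ and $|G|+|H|\le s$. If such a term is nonzero, Claim~\ref{cl:count} with $g=fh_G$ gives \eqref{eq:attach}. Since $U+H$ has at most $2s$ constraints, \eqref{eq:size} then gives
\[
\zeta\,|\calC(U+H)|\le\delta(U+H)\le\delta(U)\le2d=\zeta s.
\]
So $U+H$ is small, and $H$ attaches to $U$. Conversely, if $H$ attaches to $U$, then $|G|+|H|\le s$ for every $G\subseteq\calC(U)$. We may therefore sum over all attaching $H$ and all $G\subseteq\calC(U)$, and $\sum_G h_G=\nu_U$.
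\end{proof}

\section{Closed subinstances carry actual distributions}\label{sec:closed}

\begin{definition}
A small subinstance $A$ with $\delta(A)\le d$ is closed if $\delta(B)>\delta(A)$ for every small $B\supsetneq A$.
\end{definition}

\begin{lemma}\label{lem:closed}
\leavevmode
\begin{enumerate}
\item Every small $A$ with $\delta(A)\le d$ lies in a closed $B$ with $\delta(B)\le\delta(A)$.
\item If $B$ is closed and $f\in\calF(B)$, then $\pE[f]=\E[f\,\nu_B]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, take $B$ maximal under inclusion among the small subinstances that contain $A$ and have potential at most $\delta(A)$. For the second, \eqref{eq:attach} shows that only $H=\emptyset$ attaches to a closed subinstance. Now apply Lemma~\ref{lem:formula}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}, properties (a) and (b)]
A nonempty small subinstance has positive potential, by \eqref{eq:size} if it has a constraint and trivially otherwise. So the empty subinstance is closed, and $\pE[1]=1$.

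For (b), we may assume by linearity that $f\in\calF(X)$ with $|X|\le d-k$. The subinstance with variables $X\cup\Gamma(\{C\})$ and the single constraint $C$ is small and has potential at most $d$, so it lies in a closed $B$. As $\nu_B$ vanishes wherever $C$ is violated, $\pE[f\cdot(P_C-1)]=\E[f\cdot(P_C-1)\,\nu_B]=0$.
\end{proof}

\section{Distinct closed subinstances give orthogonal pieces}\label{sec:orth}

For a closed $A$, let $\calL_A$ be the sum of the spaces $\calF(A')$ over all subinstances $A'\subseteq A$ with $\delta(A')<\delta(A)$. An empty sum is the zero space. Define
\[
\calW_A=\{f\in\calF(A)\ :\ \E[f\,\phi\,\nu_A]=0\text{ for all }\phi\in\calL_A\}.
\]
Then $\calF(A)=\calW_A+\calL_A$. Indeed, for $f\in\calF(A)$, write the orthogonal projection of $\sqrt{\nu_A}\,f$ onto the subspace $\sqrt{\nu_A}\,\calL_A$ as $\sqrt{\nu_A}\,\phi$ with $\phi\in\calL_A$. Then $f-\phi\in\calW_A$.

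\begin{lemma}\label{lem:span}
Every $f\in\calF_d$ can be written as $\sum_{A\text{ closed}}f_A$ with $f_A\in\calW_A$.
\end{lemma}

\begin{proof}
Let $\calW=\sum_{B\text{ closed}}\calW_B$. We show by induction on $\delta(A)$, which takes finitely many values, that $\calF(A)\subseteq\calW$ for every small $A$ with $\delta(A)\le d$. Take a closed $B\supseteq A$ with $\delta(B)\le\delta(A)$. Then $\calF(A)\subseteq\calF(B)=\calW_B+\calL_B$, and $\calL_B\subseteq\calW$ by the induction hypothesis. The lemma is the case in which $A$ has no constraints.
\end{proof}

\begin{lemma}\label{lem:orth}
If $A\ne B$ are closed, $f\in\calW_A$ and $g\in\calW_B$, then $\pE[fg]=0$.
\end{lemma}

\begin{proof}
Let $U=A\cup B$. By \eqref{eq:size}, each of $A$ and $B$ has at most $d/\zeta=s/2$ constraints, and $\delta(A\cap B)\ge0$. So $U$ is small, and $\delta(U)\le2d$ by \eqref{eq:modular}. By Lemma~\ref{lem:formula}, it suffices to show that $\E[fg\,\nu_U\,h_H]=0$ for each $H$ that attaches to $U$.

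Let $A'\subseteq A$ be $A\cap B$ together with the variables $\Gamma(H)\cap V(A)$. Let $B'\subseteq B$ be $A\cap B$ together with the variables $\Gamma(H)\cap V(B)$. Then
\begin{equation}\label{eq:key}
\begin{aligned}
\delta(A')+\delta(B')
&\le2\delta(A\cap B)+|\Gamma(H)\cap V(U)|\\
&\le2\delta(A\cap B)+2\delta(U)-2\delta(U+H)&&\text{by \eqref{eq:attach}}\\
&=2\delta(A)+2\delta(B)-2\delta(U+H)&&\text{by \eqref{eq:modular}}\\
&<\delta(A)+\delta(B).
\end{aligned}
\end{equation}
The first line holds because a variable in both $A'$ and $B'$ is already in $A\cap B$. The last holds because the small subinstance $U+H$ contains the closed subinstances $A$ and $B$, at least one of them properly.

By symmetry, we may now assume that $\delta(A')<\delta(A)$. Factor
\[
fg\,\nu_U\,h_H=(f\,\nu_A)\cdot\bigl(g\,\nu_{\calC(B)\setminus\calC(A)}\,h_H\bigr).
\]
The first factor depends only on $V(A)$, and the second only on $V(B)\cup\Gamma(H)$. These two sets intersect in $V(A')$. Averaging the second factor over the variables outside $V(A)$ therefore gives a function $\phi\in\calF(A')\subseteq\calL_A$. Hence $\E[fg\,\nu_U\,h_H]=\E[f\,\phi\,\nu_A]$, which is zero because $f\in\calW_A$.
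\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}, property (c)]
Write $f=\sum_Af_A$ as in Lemma~\ref{lem:span}. By Lemmas~\ref{lem:orth} and~\ref{lem:closed},
\[
\pE[f^2]=\sum_{A\text{ closed}}\pE[f_A^2]=\sum_{A\text{ closed}}\E[f_A^2\,\nu_A]\ge0.\qedhere
\]
\end{proof}

\section{\texorpdfstring{\SAplus{} and \LSplus{}}{SA+ and LS+} lower bounds}\label{sec:ls}

It is well known that SOS is at least as strong as the other hierarchies. We include the verification so that nothing is left to a citation.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\pE$ and $d$ from Theorem~\ref{thm:sos}, and let $r=\lfloor d\rfloor-k-1$. This exceeds $n^{\eps/(t-2)}$ for large $n$. A \emph{$j$-conjunction} is an indicator $\indic{x_T=\alpha}$ with $|T|\le j$, or the zero function. For every $r$-conjunction $J$, constraint $C$ and affine polynomial $\eta$, properties (b) and (c) give
\begin{equation}\label{eq:terms}
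\pE[J\cdot(P_C-1)]=0\qquad\text{and}\qquad\pE[J\eta^2]=\pE[(J\eta)^2]\ge0.
\end{equation}
When $q=2$, we also have
\begin{equation}\label{eq:linear}
\pE[J\ell]\ge0\quad\text{for every inequality $\ell\ge0$ of $L_\calI$.}
\end{equation}
To see this, note that a nonnegative function of at most $d$ variables is the square of a member of $\calF_d$. This covers $\ell=x_i$ and $\ell=1-x_i$. If $\ell$ is a clause of $C$, then $\pE[J\ell]=\pE[J\ell P_C]$ by (b), and $J\ell P_C$ is a nonnegative function of at most $r+k$ variables.

\emph{Part 1.} Put $D_X(\alpha)=\pE[\indic{x_X=\alpha}]$ for $|X|\le r$. These numbers are nonnegative by \eqref{eq:terms} with $\eta=1$. By (a) and linearity, they form consistent distributions, and $\E_D$ agrees with $\pE$ in degree at most $r$. The second and third conditions of static \LSplus{} now follow from \eqref{eq:terms}. The same family is an \SAplus{} solution.

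\emph{Part 2.} Set $x_0=1$ and $y(J)=(\pE[Jx_i])_{i=0}^n$. We show by induction on $j\le r$ that $y(J)\in N_+^j(K_\calI)$ for every $(r-j)$-conjunction $J$. The case $j=0$ is \eqref{eq:linear}. For $j\ge1$, let $Y_{i,i'}=\pE[Jx_ix_{i'}]$. This matrix is PSD by \eqref{eq:terms}, and $Y_0=\operatorname{diag}(Y)=y(J)$. Both $Y_i=y(Jx_i)$ and $Y_0-Y_i=y(J(1-x_i))$ lie in $N_+^{j-1}(K_\calI)$ by the induction hypothesis, which completes the step. So $y(1)\in N_+^r(K_\calI)$, and its coordinate $0$ equals $1$.

\emph{Part 3.} By \eqref{eq:terms} and \eqref{eq:linear}, $\pE$ is nonnegative on every term allowed in a degree-$r$ static \LSplus{} refutation. Since $\pE[-1]=-1$, no such refutation exists. In an \LSplus{} derivation, every line $Q\ge0$ of rank $j\le r$ satisfies $\pE[JQ]\ge0$ for all $(r-j)$-conjunctions $J$. Indeed, this holds for the initial lines, it is preserved by nonnegative combinations, and a multiplier $x_i$ or $1-x_i$ can be absorbed into $J$. Taking $J=1$ shows that $-1\ge0$ has no derivation of rank at most $r$.
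\end{proof}

\appendix

\section{Proof from Section~\ref{sec:expansion}}\label{sec:exp-proof}

\begin{explemma}[restated]
For some $\sigma=\Omega(n^{2\eps/(t-2)})$, a random instance with $m\le n^{t/2-\eps}$ is $(\sigma,\,k-t/2+1/\ln n)$-expanding with high probability.
\end{explemma}

\begin{proof}
Let $n\ge3$, and put $\zeta=1/\ln n$, $\kappa=e^2\,2^k\,k^{t/2}$ and $\sigma=\bigl(n^{\eps}/(2\kappa)\bigr)^{2/(t-2)}$. Fix a set $H$ of $j$ entries of the list of constraints, with $1\le j\le\sigma$, and reveal the $kj$ positions of their scopes in turn. Whatever has been revealed so far, the next position repeats an earlier variable with probability at most $kj/n$.

If $|\Gamma(H)|<(k-t/2+\zeta)j$, then more than $(t/2-\zeta)j$ positions are repeats. By a union bound over the set of these positions, this has probability at most $2^{kj}(kj/n)^{(t/2-\zeta)j}$. (The bound is trivially true if $kj>n$.) We have $(kj/n)^{-\zeta}\le n^\zeta=e$, and there are at most $(em/j)^j$ choices of $H$. So the probability that some set of size $j$ fails to expand is at most
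\[
\Bigl(\kappa\,n^{-\eps}j^{(t-2)/2}\Bigr)^j=\Bigl(\tfrac12\,(j/\sigma)^{(t-2)/2}\Bigr)^j\le2^{-j}\sqrt{j/\sigma},
\]
where we used $t\ge3$ and $j\le\sigma$. The sum of these bounds over $j$ is $O(\sigma^{-1/2})=o(1)$.
\end{proof}

\end{document}
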